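\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cO}{\mathcal{O}}

\title{Near-Linear-Time Construction of Partitioned Learned Bloom Filter with a Few Extra Regions and No Memory Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partitioned learned Bloom filter (PLBF) groups $N$ score segments into $k$ regions and gives each region its own backup filter.
Sato and Matsui construct it in $\cO(N^2k)$ time in general and in $\cO(Nk\log k)$ time when the score distribution is ideal.
They leave open an instance-independent guarantee for fast construction.
We give guarantees that hold for every distribution and are measured against the true optimum over all $k$-region filters.
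With $k+4$ regions, we match or beat the memory usage of this optimum in $\cO(N\log^3U)$ time, for every $k$.
Here $U$ bounds $N$, the numbers of keys and non-keys, and the denominator of the target false positive rate.
With $k+3$ regions, the same time suffices to come within one bit.
We also determine how many extra regions a polynomial-time construction needs: two suffice, and one does not unless $\mathrm P=\mathrm{NP}$.
For ideal distributions no extra region is needed, and we find the optimum in $\cO(N\log k)$ time.
\end{abstract}

\section{Introduction}

A Bloom filter~\cite{bloom} represents a set compactly and answers membership queries with one-sided error.
Its size grows as its false positive rate (FPR) decreases.
A learned Bloom filter (LBF)~\cite{kraska} improves this trade-off by consulting a classifier.
PLBF~\cite{vaidya} cuts the range of the classifier's score into $N$ segments, groups them into $k$ regions, and chooses an FPR for each region.
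The aim is to minimize memory usage subject to a bound on the overall FPR.

Choosing the regions is expensive, however.
Sato and Matsui~\cite{sato23,sato24} reduced the cost from $\cO(N^3k)$ to $\cO(N^2k)$ with fast PLBF.
Their fast PLBF++ and fast PLBF\# take $\cO(Nk\log N)$ and $\cO(Nk\log k)$ time.
These two reproduce PLBF when the score distribution is \emph{ideal}, meaning that the ratio of keys to non-keys is nondecreasing in the score.
None of the real datasets in~\cite{sato24} is ideal.
For such inputs, fast PLBF++ has only an instance-specific error bound, and fast PLBF\# has none.
In addition, all these guarantees are relative to the output of the original PLBF, which assumes that only the last region can have FPR $1$.
Without that assumption the regions are coupled, and the optimal memory usage of a partition is not a sum of independent region costs.

We propose three methods: \emph{spliced PLBF}, \emph{refined PLBF}, and \emph{Monge PLBF}.
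We compare them with $\OPT_k$, the least memory usage of any filter that has at most $k$ regions on the given segments and meets the target FPR.
Every earlier PLBF variant uses at least $\OPT_k$.
Table~\ref{tab} lists the results.

First, spliced PLBF attains $\OPT_k$ on every distribution with four extra regions, in near-linear time that does not depend on $k$ (Theorem~\ref{thm:main}).
If no extra region is allowed, it obtains a $1-4/(k-1)$ fraction of the best possible saving over a plain Bloom filter.
Second, refined PLBF attains $\OPT_k$ with two extra regions in polynomial time, and two is the least possible number unless $\mathrm P=\mathrm{NP}$ (Theorems~\ref{thm:two} and~\ref{thm:hard}).
Third, Monge PLBF removes the factor $k$ from the running time of fast PLBF\# on ideal distributions (Theorem~\ref{thm:ideal}).
All three methods are deterministic and meet the target FPR.

\begin{table}[t]
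\centering\small
\caption{Earlier guarantees (top) and ours (bottom). $U$ and the unit of memory are defined in Section~\ref{sec:plbf}.}
\label{tab}
\begin{tabular}{@{}lllll@{}}
\toprule
Method & Distribution & Time & Regions & Memory usage\\
\midrule
Fast PLBF~\cite{sato24} & any & $\cO(N^2k)$ & $k$ & that of PLBF\\
Fast PLBF++~\cite{sato24} & any & $\cO(Nk\log N)$ & $k$ & instance-specific bound\\
Fast PLBF\#~\cite{sato24} & ideal & $\cO(Nk\log k)$ & $k$ & that of PLBF\\
\midrule
Spliced PLBF & any & $\cO(N\log^3U)$ & $k+4$ & $\le\OPT_k$\\
 & any & $\cO(N\log^3U)$ & $k+3$ & $\le\OPT_k+1/U$\\
Refined PLBF & any & polynomial & $k+2$ & $\le\OPT_k$\\
Any method & any & NP-hard & $k+1$ & $\le\OPT_k+1$\\
Monge PLBF & ideal & $\cO(N\log k)$ & $k$ & $=\OPT_k$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} reviews related work, and Section~\ref{sec:prelim} sets up the problem.
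Section~\ref{sec:methods} presents the methods and their guarantees.
Section~\ref{sec:disc} discusses their limits.
The longer proofs are in the appendices.

\section{Related Work}
\label{sec:related}

We review LBFs first, and then the optimization techniques on which we build.

\subsection{Learned Bloom Filter}

Kraska et al.~\cite{kraska} placed a classifier in front of one backup filter, and Mitzenmacher~\cite{mitz} added a filter before the classifier.
Ada-BF~\cite{dai} and PLBF~\cite{vaidya} use several score regions.
The cascaded LBF~\cite{cascade} also optimizes the size of the model.
We treat the model as fixed.
To our knowledge, the bounds of~\cite{sato24} are the best published for PLBF construction, and a recent comparison of filters~\cite{sabale} still uses fast PLBF.

\subsection{Segmentation and Budgeted Optimization}

Segmentation with additive costs and a penalty per piece has a quadratic dynamic programming (DP) solution~\cite{jackson}.
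Functional pruning~\cite{rigaill,maidstone} accelerates it by keeping a lower envelope over the parameter of the last piece.
Pruning methods are fast in practice~\cite{papillon}, but can take quadratic time~\cite{dust}.
Our DP subroutine uses the same envelope and searches it in worst-case near-linear time.
Replacing a constraint on the number of pieces by a penalty, and then recombining optimal paths, is standard for Monge costs~\cite{ast,chi}.
Our costs are neither Monge nor additive.

Our rounding step is closest to work on budgeted matching.
Berger et al.~\cite{berger} patch Lagrangian solutions using the gasoline lemma.
Grandoni and Zenklusen~\cite{gz} handle two budgets by patching three solutions, two at a time, with a topological argument in the plane.
We borrow two of their ideas: comparing a patched solution with its complement, and shifting a curve cyclically into a half-plane.
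We add a way to combine all three solutions with only two splices, in linear time, and to convert the entire loss into at most four extra regions.

\section{Preliminaries}
\label{sec:prelim}

This section defines the optimization problem and its relaxation, and states the results that we quote.

\subsection{Partitioned Learned Bloom Filter}
\label{sec:plbf}

We use counts in place of the probabilities of~\cite{sato24}.
Segment $i$ contains $g_i$ keys and $h_i$ sample non-keys, with totals $n\ge1$ and $q\ge1$.
Empty segments can be attached to a neighbor, so we assume $g_i+h_i\ge1$.
We also assume $2\le k\le N$.
Write $P_p=(G_p,H_p)=\sum_{i\le p}(g_i,h_i)$.
The target FPR is a fraction $F\in(0,1)$, and $E=Fq$.
Let $U\ge16$ be any integer that is at least $N$, $n$, $q$, and the denominator of $F$.

\begin{definition}
A \emph{design} $X$ consists of a set of boundaries $T_X\subseteq\{0,\dots,N\}$ containing $0$ and $N$, and rates $f_1,\dots,f_N\in[0,1]$.
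Consecutive boundaries $i<p$ enclose a \emph{region}, the segments $i+1,\dots,p$, on which the rate must be constant.
We put
\[
m(X)=\sum_i g_i\ln\frac1{f_i},\qquad e(X)=\sum_i h_if_i,\qquad r(X)=|T_X|-1,
\]
with $0\ln(1/0)=0$.
The design is \emph{feasible} if $e(X)\le E$.
We write $\OPT_k$ for the least $m(X)$ over feasible designs with $r(X)\le k$.
\end{definition}

This is the optimization problem of~\cite{vaidya,sato24}.
The backup filters occupy $c\,m(X)/\ln2$ bits, where $c$ depends on the filter type, so we call $m(X)$ the memory usage.
A plain Bloom filter has $\OPT_1=n\ln(1/F)\le U^2$.
The distribution is \emph{ideal} if $g_1/h_1\le\dots\le g_N/h_N$, where $g/0=\infty$.

As in~\cite{sato24}, arithmetic, comparisons, and logarithms take unit time.
We also allow rounding of numbers of magnitude $U^{\cO(1)}$.
Theorems~\ref{thm:two} and~\ref{thm:hard} concern ordinary polynomial time, with counts written in binary.

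\subsection{Lagrangian Relaxation}

Let $\nu>0$.
In a region with counts $(G,H)$, the rate $\min\{1,G/(\nu H)\}$ minimizes $G\ln(1/f)+\nu Hf$.
Call the minimum $\psi_\nu(G,H)$, and put $\psi_0=0$.
With this rate the region contributes
\begin{equation}\label{eq:der}
\min\{G/\nu,H\}=\frac{\partial}{\partial\nu}\psi_\nu(G,H)
\end{equation}
to $e$.
Splitting a region never increases the total of $\psi_\nu$ or the total of~\eqref{eq:der}.

For a boundary set $T$, let $M(T)$ be the least memory usage of a feasible design on $T$.
Then
\begin{equation}\label{eq:dual}
M(T)=\max_{\nu\ge0}\phi_T(\nu),\qquad \phi_T(\nu)=\sum_{\text{regions}}\psi_\nu(G,H)-\nu E.
\end{equation}
Indeed, $M(T)\ge\phi_T(\nu)$ always holds.
If the regions that contain keys hold at most $E$ non-keys, we give them rate $1$ and the others rate $0$, and equality holds at $\nu_T=0$.
Otherwise it holds at the unique $\nu_T>0$ for which the quantities~\eqref{eq:der} sum to $E$.
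In that case $\nu_T=G'/(E-H')$ for integers $1\le G'\le n$ and $0\le H'<E$.
Hence $1/U\le\nu_T\le U^2$, the denominator of $\nu_T$ is at most $U^2$, and each positive optimal rate is at least $U^{-3}$.

Let $\nu^*$ and $f^*$ be the multiplier and the optimal rates for $T=\{0,\dots,N\}$.
Both can be found by sorting the ratios $g_i/h_i$.
Let $\pi_i(f)\ge0$ be the excess of $g_i\ln(1/f)+\nu^*h_if$ over its value at $f_i^*$.
Every design satisfies
\begin{equation}\label{eq:pi}
\pi(X):=\sum_i\pi_i(f_i)=m(X)+\nu^*(e(X)-E)-\OPT_N.
\end{equation}

Finally, we relax the number of regions as well.
For real $\kappa$ and $\lambda,\nu\ge0$, define
\[
\Lambda_X(\lambda,\nu)=m(X)+\nu(e(X)-E)+\lambda(r(X)-\kappa),\qquad \Phi_\kappa=\min_X\Lambda_X.
\]
Then $\Phi_k\le\OPT_k$ and $\Phi_\kappa=\Phi_k-\lambda(\kappa-k)$.

\subsection{Quoted Results}
\label{sec:quoted}

We use three published results.
\begin{enumerate}
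\item A line through the centroid of a convex polygon leaves at most $5/9$ of its area on either side~\cite{grunbaum}.
\item A sequence over $t$ symbols with no equal neighbors and no subsequence $a,b,a,b$ ($a\ne b$) has length at most $2t-1$~\cite{ds}.
\item Let finite weights $w(i,p)$, $0\le i<p\le t$, be available in constant time and satisfy
\begin{equation}\label{eq:monge}
w(i,p)+w(i',p')\le w(i,p')+w(i',p)\qquad(i<i'<p<p').
\end{equation}
Then a lightest path from $0$ to $t$ with exactly $k\le t$ edges can be found deterministically in $\cO(t\log(k+1))$ time (Chi and Lian~\cite[Theorem~1.2]{chi}).
\end{enumerate}

\section{Fast Construction Methods}
\label{sec:methods}

We begin with spliced PLBF, which is our main method.
We then minimize the number of extra regions with refined PLBF, and finally treat ideal distributions with Monge PLBF.

\subsection{Spliced PLBF}

Spliced PLBF has two stages.
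It first maximizes $\Phi_\kappa$ by solving a penalized problem $\cO(\log U)$ times.
This gives a weighted average of three designs that nearly satisfies both constraints.
It then splices the three designs into one.

\subsubsection{Speed up the Penalized DP}

The first stage needs the following subroutine, whose proof is in Appendix~\ref{app:dp}.

\begin{lemma}\label{lem:dp}
Given $\lambda\ge0$ and $0<\nu\le U^{30}$, a design minimizing $m+\nu e+\lambda r$ can be found in $\cO(N\log N\log U)$ time.
\end{lemma}

\subsubsection{Splice Three Designs}

Fix $\lambda,\nu>0$.
Put $\ell=m+\nu e$ and $\Psi=\min_X(\ell(X)+\lambda r(X))$.
The \emph{slack} of a design is
\[
\rho(X)=\ell(X)+\lambda r(X)-\Psi\ge0.
\]

Averaging the rates of three designs respects their average memory usage and FPR, but it may triple the number of regions.
When the slacks are small, we can avoid this.
We follow one design up to some boundary, a second up to another boundary, and a third from there on.
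Moving the two boundaries gives a two-parameter family of designs.
A winding number argument shows that such a family covers the desired value of $(m,e)$.

\begin{lemma}\label{lem:splice}
Let three designs have slack at most $\delta$, and let $(\bar m,\bar e,\bar r)$ be a convex combination of their values $(m,e,r)$.
In $\cO(N)$ time we can find a design $X$ with
\[
m(X)\le\bar m,\qquad e(X)=\bar e,\qquad r(X)\le\bar r+4+3\delta/\lambda.
\]
\end{lemma}

Appendix~\ref{app:splice} gives the proof.

\subsubsection{Theoretical Guarantees Under Arbitrary Distributions}

Lemma~\ref{lem:splice} is useful only if $\lambda$ is not too small.
The next lemma, proved in Appendix~\ref{app:gap}, disposes of the inputs on which this could fail.

\begin{lemma}\label{lem:gap}
In $\cO(N\log N)$ time we can either find a feasible design with at most $k+2$ regions and memory usage $\OPT_N$, or conclude that
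\[
\Phi_{k+1/2}(\lambda,\nu)\ge\OPT_N+U^{-14}\quad\text{for some }(\lambda,\nu)\in[0,U^2]^2.
\]
In the second case, $\OPT_k\ge\OPT_N+U^{-14}$.
\end{lemma}

\begin{theorem}\label{thm:main}
For every score distribution and every $k$, each of the following can be found in $\cO(N\log^3U)$ time:
\begin{enumerate}
\item[(a)] a feasible design with $r\le k+4$ and $m\le\OPT_k$;
\item[(b)] a feasible design with $r\le k+3$ and $m\le\OPT_k+1/U$;
\item[(c)] a feasible design with $r\le k$ and $\OPT_1-m\ge\bigl(1-\frac4{k-1}\bigr)(\OPT_1-\OPT_k)$.
\end{enumerate}
\end{theorem}

The loss in (b) is less than one bit in total once $U>c/\ln2$.

\begin{proof}
We first prove (a) and (b), for which we may assume the second case of Lemma~\ref{lem:gap}.
Take $\kappa=k+1/2$ for (a) and $\kappa=k-U^{-12}$ for (b).
Put $B=U^{30}$, $\Omega=[0,B]^2$, $\delta=U^{-30}$, and $\varepsilon=\delta^2$.

\emph{Searching for the multipliers.}
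We use the center-of-gravity method~\cite{newman}, starting from the polygon $\Omega$.
At step $t$, apply Lemma~\ref{lem:dp} at the centroid $y_t$ to obtain a design $X_t$, and discard the points $y$ with $\Lambda_{X_t}(y)<\Lambda_{X_t}(y_t)$.
The affine function $\Lambda_{X_t}$ is not constant, because $\kappa$ is not an integer.
So each step keeps at most $5/9$ of the area.

In $X_t$, a region with a key has rate at least $1/(BU)$.
Thus $m(X_t)\le U^3$, and $|\Lambda_{X_t}|\le3BU$ on $\Omega$.
Let $\theta=\varepsilon/(6BU)$, and stop when the area is below $\theta^2B^2$.
This takes $\cO(\log U)$ steps.

Let $y'$ maximize the concave function $\Phi'=\min_t\Lambda_{X_t}\ge\Phi_\kappa$ over $\Omega$.
On the square $y'+\theta(\Omega-y')$ we have $\Phi'\ge\Phi'(y')-\varepsilon$.
Some point $y$ of this square was discarded, say at step $t$, and so
\[
\Phi_\kappa(y_t)=\Lambda_{X_t}(y_t)>\Lambda_{X_t}(y)\ge\Phi'(y')-\varepsilon.
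\]
From now on, $(\lambda,\nu)$ is the queried point with the largest $\Phi_\kappa$.

\emph{Selecting three designs.}
By the minimax theorem, $\Phi'(y')$ is the minimum of $\bar m+B(\bar e-E)^++B(\bar r-\kappa)^+$ over convex combinations of the $X_t$.
Minimizing $\bar m$ with $\bar e$ and $\bar r$ fixed is a linear program with three equations, so three designs suffice.
We find them by trying all $\cO(\log^3U)$ triples.
With Lemma~\ref{lem:gap} and $\kappa\le k+1/2$, we get
\begin{equation}\label{eq:mix}
\OPT_N+U^{-14}\le\bar m+B(\bar e-E)^++B(\bar r-\kappa)^+\le\Phi_\kappa(\lambda,\nu)+\varepsilon.
\end{equation}

The rates $f^*$ show that $\Phi_\kappa(\lambda,\nu)\le\OPT_N+\lambda U$.
The plain Bloom filter shows that $\Phi_\kappa(\lambda,\nu)\le U^2-\lambda/2$.
Hence~\eqref{eq:mix} gives
\[
U^{-16}\le\lambda\le2U^2,\qquad \bar e\le E+U^{-28},\qquad \bar r\le\kappa+U^{-28}.
\]
Since $\rho(X)=\Lambda_X(\lambda,\nu)-\Phi_\kappa(\lambda,\nu)$ and $(\lambda,\nu)\in\Omega$, it also shows that the average slack is at most $\varepsilon$.
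The designs with slack above $\delta$ therefore have total weight at most $\delta$.
Move this weight to one of the other designs.
Afterwards,
\[
\bar m\le\Phi_\kappa(\lambda,\nu)+U^{-26},\qquad \bar e\le E+U^{-27},\qquad \bar r\le\kappa+U^{-27}.
\]

\emph{Splicing.}
Apply Lemma~\ref{lem:splice}.
If $\bar e>E$, multiply all rates by $E/\bar e$.
As $E\ge1/U$, this adds at most $n\ln(1+U^{-26})\le U^{-25}$ to the memory usage.
The resulting design is feasible and has
\[
r<\kappa+4+U^{-13},\qquad m\le\Phi_k(\lambda,\nu)-\lambda(\kappa-k)+U^{-24}.
\]
For $\kappa=k+1/2$, this gives $r\le k+4$ and $m\le\Phi_k(\lambda,\nu)\le\OPT_k$.
For $\kappa=k-U^{-12}$, it gives $r\le k+3$ and $m\le\OPT_k+1/U$.
The total time is $\cO(N\log N\log^2U+\log^3U)=\cO(N\log^3U)$.

It remains to prove (c).
For $k\le5$, the plain Bloom filter suffices.
For $k\ge6$, run (a) with $k-4$ in place of $k$.
The memory usage is either $\OPT_N$ or at most $\Phi_{k-4}(\lambda,\nu)$.
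Give weight $4/(k-1)$ to the plain Bloom filter and the remaining weight to an optimal $k$-region design.
This combination has $\bar r\le k-4$ and $\bar e\le E$, so
$\Phi_{k-4}(\lambda,\nu)\le\OPT_k+\frac4{k-1}(\OPT_1-\OPT_k)$.
\end{proof}

\subsection{Refined PLBF}

Refined PLBF spends more time in order to use fewer regions.
It approximates the \emph{excess} $\OPT_k-\OPT_N$ by a rounded DP, in the manner of restricted shortest path algorithms~\cite{hassin}.
It then makes one segment a region of its own, which recovers more than the approximation lost.

\begin{theorem}\label{thm:two}
For every score distribution, a feasible design with $r\le k+2$ and $m\le\OPT_k$ can be found in time polynomial in $N$ and $\log U$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gap}, we may assume that $\Delta=\OPT_k-\OPT_N$ lies in $[U^{-14},U^2]$.
Guess a power of two $\Delta'\in[\Delta/2,\Delta]$, and put $u=\Delta'/(4N^2)\ge U^{-17}$.

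\emph{Approximating the excess.}
Restrict the rates to multiples of $U^{-25}$, and charge each region $\lceil\sum\pi_i(f)/u\rceil$, summing over its segments.
An optimal $k$-region design has $\pi\le\Delta$ by~\eqref{eq:pi}.
Its positive rates are at least $U^{-3}$, so rounding them down keeps it feasible and adds at most $2U^{-21}\le u$ to $\pi$.
Its total charge is then at most $\Delta/u+2N\le10N^2$.

For each interval and each $j\le10N^2$, find the least rate with charge at most $j$, if there is one.
Binary search does this, since the $\pi_i$ are convex.
A DP over position, number of regions, and total charge now minimizes $e$.
Take a feasible design $X$ with at most $k$ regions and least total charge.
Then $\pi(X)\le\Delta+2Nu\le(1+\frac1{2N})\Delta$.

Let $T=T_X$.
We claim that $M(T)\le\OPT_N+\pi(X)$.
If $\nu^*=0$, this follows from~\eqref{eq:pi}.
Otherwise, the rates that minimize $\pi$ on $T$ have $e\ge E$, because splitting $T$ into single segments brings the total of~\eqref{eq:der} to $E$.
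Some convex combination of these rates and those of $X$ has $e=E$ and $\pi\le\pi(X)$.
Now~\eqref{eq:pi} proves the claim.

\emph{Isolating a segment.}
Put $\Delta_T=M(T)-\OPT_N>0$.
Since $\phi_T(0)=0$, there is a least $\nu_0$ with $\phi_T(\nu_0)=\OPT_N+\Delta_T/2$.
For the finest boundary set, $\phi(\nu_0)\le\OPT_N$.
So replacing the best rate of each region by the best rate of each segment lowers $m+\nu_0e$ by at least $\Delta_T/2$.
Some segment $i$ accounts for at least $\Delta_T/(2N)$ of this decrease.

Let $T'=T\cup\{i-1,i\}$.
The difference $\phi_T-\phi_{T'}$ is nonnegative, and it is nondecreasing in $\nu$ by~\eqref{eq:der}.
It is therefore at least $\Delta_T/(2N)$ for all $\nu\ge\nu_0$.
For $\nu<\nu_0$, we have $\phi_{T'}(\nu)\le\OPT_N+\Delta_T/2$.
By~\eqref{eq:dual},
\[
M(T')-\OPT_N\le\Bigl(1-\frac1{2N}\Bigr)\Delta_T\le\Bigl(1-\frac1{4N^2}\Bigr)\Delta.
\]
We try all guesses $\Delta'$ and all segments $i$, and return the best result.
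The rates and the values of $e$ are rational and are computed exactly.
The spare margin $\Delta/(4N^2)\ge U^{-17}$ allows all logarithms to be evaluated to $\cO(\log U)$ bits.
\end{proof}

The number two is optimal, as we prove in Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:hard}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every input and every $k$, a feasible design with $r\le k+1$ and $m\le\OPT_k+1$.
\end{theorem}

\subsection{Monge PLBF}

Fast PLBF\# fills $k-1$ layers of a DP table and solves for the FPRs once for each choice of the last region.
Monge PLBF avoids both steps.
It shows that, for ideal distributions, the interior boundaries can be confined to the segments with $g_i/h_i\le\nu^*$.
On this range, the whole effect of the FPR constraint can be placed on the last edge of a path.
Sato and Matsui proved the Monge inequality for the ordinary edges~\cite[Lemma~1]{sato24}.
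We show that it extends to the last edge, so one call to the algorithm of Chi and Lian suffices.

\begin{theorem}\label{thm:ideal}
If the score distribution is ideal, a feasible design with $r\le k$ and $m=\OPT_k$ can be found in $\cO(N\log k)$ time.
\end{theorem}

The proof is in Appendix~\ref{app:ideal}.

\section{Discussion}
\label{sec:disc}

\paragraph{On the extra regions.}
Spliced PLBF and refined PLBF do not reproduce the data structure of PLBF.
They guarantee backup filters of no larger total size.
The extra thresholds take a constant number of words, which the objective of~\cite{vaidya,sato24} does not count.
By Theorem~\ref{thm:hard}, some such allowance is necessary for any method that attains $\OPT_k$ in time polynomial in $N$ and $\log U$, unless $\mathrm P=\mathrm{NP}$.

\paragraph{On the running time.}
Our results are theoretical, and we have run no experiments.
We have not tried to reduce the powers of $U$ in the proofs, which affect only constant factors in the time.
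For small $k$, the bound for spliced PLBF exceeds that for fast PLBF\# by a polylogarithmic factor, and its advantage is the guarantee on non-ideal inputs.
We do not know whether $k+2$ regions can be achieved in near-linear time.

\section{Conclusion}

Fast construction of PLBF does not require an ideal score distribution.
Four extra regions suffice to match the optimal $k$-region filter in near-linear time, whatever the value of $k$.
In polynomial time, two extra regions are sufficient and, unless $\mathrm P=\mathrm{NP}$, necessary.
On ideal distributions, the optimum itself can be built in $\cO(N\log k)$ time.

\appendix

\section{Proof for Lemma~\ref{lem:dp}}
\label{app:dp}

Write $s=\nu f$ and $L_s(G,H)=G\ln(\nu/s)+Hs$, which is linear in $(G,H)$.
We must evaluate $D(0)=0$ and
\begin{equation}\label{eq:dp}
D(p)=\lambda+\min_{i<p}\ \min_{0\le s\le\nu}\bigl(D(i)+L_s(P_p-P_i)\bigr).
\end{equation}
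Transitions with $G_i=G_p$ have value $\lambda+D(i)$, and a running minimum handles them.
Every other transition has its best $s$ in the finite set
\[
\Sigma=\{\nu\}\cup\{a/b\le\nu: a,b\text{ positive integers},\ b\le U\}.
\]
Distinct fractions with denominators at most $U$ differ by at least $U^{-2}$.
We can thus locate the switching point of a monotone test among the elements of $\Sigma$ in $\cO(\log U)$ time.
We bisect to a length below $U^{-2}$, and then compute the neighboring fractions by continued fractions~\cite[Chapter~5]{gls}.

We divide and conquer on the positions $0,\dots,N$.
In each block we solve the left half $I$, process the transitions from $I$ to the right half $I'$, and solve $I'$.
It suffices to spend $\cO((|I|+|I'|)\log U)$ time on each block.

\paragraph{Envelopes.}
Label each $s\in\Sigma$ with the largest $i\in I$ that minimizes $D(i)-L_s(P_i)$.
An \emph{arc} is a maximal run of elements with one label, and its \emph{range} is the smallest real interval containing it.
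For $i<j$, position $i$ beats $j$ exactly when
\[
D(i)-D(j)+L_s(P_j-P_i)<0.
\]
The left side is convex in $s$, so this happens on an interval.
The labels therefore contain no pattern $a,b,a,b$, and there are fewer than $2|I|$ arcs.

To get the arcs of a solved block, overlay those of its two halves.
On each piece of the overlay two labels compete.
Two searches in $\Sigma$, one on each side of the minimizer of the convex function above, decide between them.
This fits the time bound.

\paragraph{Witnesses.}
For an arc $\alpha$ of $I$ with label $i$ and a point $R\in\mathbb R^2$, let
\[
\mu_\alpha(R)=D(i)+\min_{s\in\operatorname{range}(\alpha)}L_s(R-P_i).
\]
This takes constant time to evaluate.
For $p\in I'$, the number $\lambda+\mu_\alpha(P_p)$ is the value of an actual transition, so it is at least $D(p)$.
Order the arcs by increasing $s$.
If $\alpha$ precedes $\beta$, then $\mu_\alpha-\mu_\beta$ is strictly increasing in $G$ and takes all real values.
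This is because the coefficients $\ln(\nu/s)$ of the two arcs lie in disjoint closed intervals.

We keep a list of arcs and delete from it, never removing the first or the last arc.
Let $\alpha,\beta,\gamma$ be consecutive in the list, and let $i$ be the label of $\beta$.
For $s\in\operatorname{range}(\beta)$ and $p\in I'$, put
\[
R(s,p)=P_i+(H_p-H_i)\,(s,1).
\]
The \emph{left test} at $(s,p)$ is $\mu_\beta\le\mu_\alpha$ at this point, and the \emph{right test} is $\mu_\beta\le\mu_\gamma$.
If both hold, $s$ is a \emph{witness} for $\beta$ at $p$.

By the monotonicity in $G$, increasing $s$ preserves the left test, and decreasing $s$ preserves the right test.
Increasing $p$ preserves both.
To see this, note that $L_{s'}(s,1)$ is minimized at $s'=s$.
So a step of $t(s,1)$ with $t\ge0$ from $R(s,p)$ raises $\mu_\beta$ by exactly $tL_s(s,1)$, and raises every other $\mu$ by at least as much.

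\paragraph{Deadlines.}
A \emph{deadline} of $\beta$ is an index $\tau\in I'\cup\{1+\max I'\}$ such that, for $p\in I'$, there is a witness if $p\ge\tau$ and no witness in $\Sigma$ if $p<\tau$.
We find one in $\cO(\log U)$ time.
Keep an interval of candidate indices and an interval $[a,b]$, initially the range of $\beta$.
Test their midpoints $p$ and $s$.
\begin{itemize}
\item If both tests hold, all indices from $p$ on have a witness. Keep the candidates up to $p$.
\item If both fail, no index up to $p$ has a witness. Keep the candidates above $p$.
\item If only the right test holds, set $a=s$. Suppose $s'<s$ is a witness at some $p'$. Then the left test holds at $(s,p')$, so $p'>p$, and hence $s$ is also a witness at $p'$.
\item If only the left test holds, set $b=s$, for the symmetric reason.
\end{itemize}
If one candidate index remains, it is a deadline.
Otherwise we stop when $b-a<U^{-2}$.
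At every index that has a witness in $\Sigma$, one of three numbers is then a witness: $a$, $b$, or the at most one element of $\Sigma$ between them.
Binary search finds the first index at which one of these is a witness.
That index is a deadline, and if there is none, so is $1+\max I'$.

\paragraph{The sweep.}
Process $p\in I'$ in decreasing order.
While some interior arc has a deadline above $p$, delete it and recompute the deadlines of its neighbors.
We store the list in a balanced tree and the deadlines in a heap.

Every remaining interior arc has a witness at $p$.
On the line $H=H_p$, let $x_j$ be the value of $G$ at which the $j$-th and $(j+1)$-th arcs have equal $\mu$.
A witness for the $j$-th arc shows that $x_{j-1}\le x_j$.
So the least $\mu(P_p)$ in the list belongs to the first arc that is no worse than its successor, or else to the last arc.
We find it by binary search and record it as a candidate for $D(p)$.
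The sweep takes $\cO((|I|+|I'|)\log U)$ time.

Finally, suppose~\eqref{eq:dp} is attained by $i\in I$ and $s\in\Sigma$, and let $\beta$ be the arc containing $s$.
We may take $i$ to be its label.
Then $\lambda+\mu_\beta(P_p)=D(p)$, so no arc has a smaller value at $P_p$.
If $\beta$ is first or last, it is never deleted.
Otherwise $0<s<\nu$, and the optimality of $s$ gives $G_p-G_i=s(H_p-H_i)$, that is, $P_p=R(s,p)$.
Thus $s$ is a witness at $p$ and at all larger indices, whatever the neighbors of $\beta$ are.
Hence $\beta$ is still present when $p$ is processed, and $D(p)$ is computed correctly.
Backtracking gives the design. \qed

\section{Proof for Lemma~\ref{lem:splice}}
\label{app:splice}

For designs $X,Y$ and $a\in\{0,\dots,N\}$, the \emph{splice point} is the largest $s\le a$ in $T_X\cup T_Y$.
The design $X\oplus_aY$ uses the rates of $X$ on segments $1,\dots,s$ and those of $Y$ afterwards.
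Its boundaries are $(T_X\cap[0,s])\cup\{s\}\cup(T_Y\cap[s,N])$.
In particular, $X\oplus_0Y=Y$ and $X\oplus_NY=X$.

Together, $X\oplus_aY$ and $Y\oplus_aX$ have the same total $\ell$ as $X$ and $Y$, and at most one more region.
Since slacks are nonnegative,
\begin{equation}\label{eq:exchange}
\rho(X\oplus_aY)\le\rho(X)+\rho(Y)+\lambda.
\end{equation}

Let $X,Y,Z$ be among the three given designs, with repetitions allowed.
The \emph{grid} $(X,Y,Z)$ places the design $X\oplus_a(Y\oplus_bZ)$ at each point $(a,b)\in\{0,\dots,N\}^2$.
By~\eqref{eq:exchange}, each of these designs has slack at most $3\delta+2\lambda$.

\paragraph{A unit square has few boundaries.}
Consider the square $[a,a+1]\times[b,b+1]$, and let $\hat T$ be the union of the boundary sets of its four corners.
We claim that each corner $V$ satisfies
\begin{equation}\label{eq:square}
\ell(V)+\lambda(|\hat T|-1)\le\Psi+4\lambda+3\delta.
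\end{equation}
This is immediate if $V$ misses at most two points of $\hat T$.

Let $W=Y\oplus_bZ$ and $W'=Y\oplus_{b+1}Z$ have splice points $y\le y'$.
Then $y\in T_W$ and $y'\in T_{W'}$, and the two sets agree outside $\{y,y'\}$.
Let $x$ and $x'$ be the splice points of $X\oplus_aW$ and $X\oplus_aW'$.
A corner built from $W$ has the boundary set
\[
(T_X\cap[0,a])\cup\{s\}\cup(T_W\cap[a+1,N]),
\]
where $s\in\{x,a+1\}$ is its splice point.
The same holds for $W'$, with $x'$ in place of $x$.
So a corner can miss only points of
\[
J=\{x,x',a+1\}\cup\bigl(\{y,y'\}\cap[a+2,N]\bigr),
\]
and it does contain its own $s\in J$.
If $|J|\le3$, the claim follows.
Otherwise $y'\ge a+2$, and there are two cases.
\begin{itemize}
\item Suppose $y\ge a+2$. Then $x=x'$ and $|J|=4$. Each corner contains $s$ and one of $y,y'$, so it misses at most two points.
\item Suppose $y\le a+1$. Then $J=\{x,x',a+1,y'\}$ with $x\ne x'$. A corner built from $W'$ contains $s$ and $y'$, so it misses at most two points. Also, $x\ne x'$ forces $y\le a$ and $y\notin T_{W'}$. Hence $y\notin T_Y$, and so $y\in T_Z$. A corner built from $W$ therefore has $s\ge y$ and $s\in T_X\cup T_Z$, and it equals $X\oplus_sZ$. Its slack is at most $2\delta+\lambda$, and it misses at most three points.
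\end{itemize}
This proves~\eqref{eq:square}.

Put $v(X)=(m(X),e(X))$ and $z=(\bar m,\bar e)$.
It now suffices to find a unit square such that $z$ is a convex combination of the values of $v$ at its corners.
Indeed, take the same combination of the corners' rates.
This is a design on $\hat T$, with $e=\bar e$ by linearity and $m\le\bar m$ by convexity.
Averaging~\eqref{eq:square}, and then using the definition of $\Psi$, gives
\[
\bar m+\nu\bar e+\lambda(|\hat T|-1)\le\Psi+4\lambda+3\delta\le\bar m+\nu\bar e+\lambda(\bar r+4)+3\delta,
\]
which is the required bound on the number of regions.

\paragraph{Moving a path into a half-plane.}
Map each grid edge to the line segment between the values of $v$ at its ends.
If an edge that we examine passes through $z$, any unit square containing that edge will do.
So assume this never happens.

Let $\gamma(X,Y)$ be the polygonal path through the points $v(X\oplus_aY)$, $a=0,\dots,N$.
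It runs from $v(Y)$ to $v(X)$.
The four sides of the grid $(X,Y,Z)$ map to $\gamma(X,Y)$, $\gamma(Y,Z)$, $\gamma(X,Z)$, and the single point $v(X)$.

Let $u$ be an affine function on $\mathbb R^2$ that vanishes at $v(X)$ and $v(Y)$.
We claim that adding the boundaries of two grid rectangles, modulo $2$, turns $\gamma(X,Y)$ into a path with the same ends inside $\{u\le0\}$.
Put $w(a)=u(v(X\oplus_aY))$, and choose $y\in T_X\cup T_Y$ to minimize $w$.
This is the choice made in the gasoline lemma~\cite{berger,gz}.
\begin{itemize}
\item In the grid $(Y,X,Y)$, take the rectangle $b\le y$. Its sides $b=0$ and $a=N$ map to $v(Y)$. Its side $a=0$ is the part of $\gamma(X,Y)$ up to $y$. Each design on the side $b=y$ has the rates of $X$ on segments $s+1,\dots,y$ and those of $Y$ elsewhere, for some $s\le y$ in $T_X\cup T_Y$.
\item In the grid $(X,Y,X)$, take the rectangle $a\ge y$. Its sides $b=0$ and $a=N$ map to $v(X)$. Its side $b=N$ is the rest of $\gamma(X,Y)$. Each design on the side $a=y$ has the rates of $Y$ on segments $y+1,\dots,s$ and those of $X$ elsewhere, for some $s\ge y$ in $T_X\cup T_Y$.
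\end{itemize}
Because $v$ is a sum over segments, the designs on these two remaining sides have $u=w(y)-w(s)\le0$.
The two sides meet at $v(X\oplus_yY)$ and form the claimed path.

\paragraph{Finding the square.}
If $z$ is the value of one of the three designs, it is the value at a grid corner, and we are done.

Suppose $z$ is in the interior of the triangle spanned by the three values.
For each side, choose $u$ vanishing on that side with $u(z)>0$.
Start with the boundary of the grid of the three designs, and apply the claim to each of its three paths.
The resulting closed curve is homotopic to the triangle in $\mathbb R^2\setminus\{z\}$, since each half-plane is convex and avoids $z$.
It therefore has odd winding number around $z$.
Modulo $2$ it is the sum of seven rectangle boundaries, so one of these has odd winding number.

Otherwise $z$ lies strictly between two distinct values $v(X)$ and $v(Y)$.
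Apply the claim with a nonzero $u$ and with $-u$.
The two paths lie in opposite closed half-planes and avoid $z$, so together they wind once around $z$.
Hence one of four rectangle boundaries has odd winding number.

Now halve the longer side of that rectangle repeatedly, always keeping a half with odd winding number.
We end at a unit square whose boundary winds around $z$, so $z$ is in the convex hull of its corner values.
With prefix sums and predecessor tables for the three designs, $v$ can be evaluated at any grid point in constant time.
The parity of a winding number is found by counting crossings with a ray.
The perimeters decrease geometrically, so the total time is $\cO(N)$. \qed

\section{Proof for Lemma~\ref{lem:gap}}
\label{app:gap}

The last assertion follows from $\Phi_{k+1/2}\le\OPT_k$.
We treat the two cases of $\nu^*$ separately.

\paragraph{Case $\nu^*>0$.}
If $f^*$ has at most $k$ constant pieces, return it.
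Otherwise, every design with at most $k$ regions gives one rate to two segments whose values of $f^*$ differ.
Distinct values of $\nu^*f_i^*=\min\{\nu^*,g_i/h_i\}$ differ by at least $U^{-3}$, so distinct values of $f_i^*$ differ by at least $U^{-5}$.

We also have $\pi_i(f)\ge(f-f_i^*)^2/(2U)$.
For $g_i\ge1$ this follows from $\pi_i''\ge1$, and for $g_i=0$ from $\pi_i(f)=\nu^*h_if\ge f/U$.
So every design with $r\le k$ has $\pi\ge U^{-11}/8\ge U^{-12}$.

Take $\lambda=U^{-13}$ and $\kappa=k+1/2$.
By~\eqref{eq:pi}, $\Lambda_X(\lambda,\nu^*)-\OPT_N=\pi(X)+\lambda(r(X)-\kappa)$.
This is at least $\lambda/2\ge U^{-14}$, both when $r(X)\le k$ and when $r(X)\ge k+1$.

\paragraph{Case $\nu^*=0$.}
Here $\OPT_N=0$.
Call a maximal run of keyless segments a \emph{gap}.
Its \emph{mass} is its number of non-keys.
Its \emph{price} is the number of its two end boundaries other than $0$ and $N$, which is $1$ or $2$.
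The gaps have total mass at least $q-E$.

Select gaps in decreasing order of mass per price until their mass reaches $q-E$.
Rate $0$ on these gaps and rate $1$ elsewhere gives a feasible design with $m=0$.
If the total price is at most $k+1$, return it.

Otherwise, let $\sigma\in[1/2,U]$ be the mass per price of the last selected gap.
The gaps selected before it have total price at least $k$ and total mass below $q-E$.
They maximize $\text{mass}-\sigma\cdot\text{price}$ over all sets of gaps.
So every set of gaps satisfies
\[
\text{mass}-\sigma\cdot\text{price}<q-E-\sigma k.
\]
Take $\nu=1/U$ and $\lambda=\sigma\nu$.
Then $\psi_\nu(G,H)=\nu H$ for every region with a key.
For any design $X$, consider the gaps that contain a region of $X$.
Their total price is at most $r(X)-1$, and $m(X)+\nu e(X)\ge\nu(q-\text{mass})$.
With $\kappa=k+1/2$, this gives
\[
\Lambda_X(\lambda,\nu)\ge\nu\bigl(q-E-\text{mass}+\sigma(\text{price}-k+\tfrac12)\bigr)>\frac{\sigma\nu}2\ge U^{-14}.
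\]
This completes the proof. \qed

\section{Proof for Theorem~\ref{thm:hard}}
\label{app:hard}

Given positive integers $a_1,\dots,a_t$, $p\le t$, and $\sigma\le\sum_ja_j$, we ask whether some $p$ of the $a_j$ sum to $\sigma$.
A polynomial-time algorithm for this question would solve \textsc{Subset Sum}~\cite{gj}, by trying every $p$.

Let $\Gamma=\max_ja_j$.
Add $2\Gamma$ to each $a_j$ and $2p\Gamma$ to $\sigma$, so that $2\Gamma\le a_j\le3\Gamma$.
Let $A$ be the new sum of the $a_j$.
Then multiply $\Gamma$, $\sigma$, and all $a_j$ by $Z=32tA$.

On $[a_j/3,a_j]$, the function $x\ln(1+a_j/x)$ has derivative in $(0,1)$.
It starts below $a_j/2$ and ends above $2a_j/3$, so it passes through $a_j-\Gamma$.
Bisection finds, in polynomial time, an integer $x_j$ in this interval with
\[
\bigl|a_j-x_j\ln(1+a_j/x_j)-\Gamma\bigr|\le1.
\]
\emph{Item} $j$ is a segment with $x_j$ keys and $y_j=x_j+a_j$ non-keys.
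Then $q=\sum_jy_j\le2ZA$.
A \emph{wall} is a segment with $2q$ keys and no non-keys.
Alternate walls and items, beginning and ending with a wall.
Set $E=q-\sigma$ and $k=2p+1$.

Suppose some $p$ of the $a_j$ sum to $\sigma$.
Make each of these items a region with rate $x_j/y_j$, and use rate $1$ elsewhere.
This design has $e=E$, so
\begin{equation}\label{eq:yes}
\OPT_k\le\sigma-p\Gamma+p.
\end{equation}

Now take any feasible design with at most $k+1$ regions.
It has at most $2p+1$ interior boundaries, so at most $p$ items form regions of their own.
Extend these items arbitrarily to a set $S$ of exactly $p$ items, and put $d=\sigma-\sum_{j\in S}a_j$.

Let $\nu=1+\xi$ with $|\xi|\le1/2$.
Every region other than a single item contains a wall, and so has $\psi_\nu=\nu H$.
Since $y_j\ge2x_j$, the saving on a single item is
\[
0\le\nu y_j-\psi_\nu(x_j,y_j)=\nu y_j-x_j-x_j\ln\frac{\nu y_j}{x_j}\le\Gamma+1+\xi a_j+\xi^2x_j,
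\]
where we used $\ln(1+\xi)\ge\xi-\xi^2$.
By~\eqref{eq:dual}, the design has $m\ge\sigma-p\Gamma-p+\xi d-\xi^2q$.
As $|d|\le q$, we may take $\xi=d/(2q)$, and we obtain
\[
m\ge\sigma-p\Gamma-p+\frac{d^2}{4q}.
\]
If $d\ne0$, then $|d|\ge Z$ and $d^2/(4q)\ge4t>2p+1$.
On a yes-instance, \eqref{eq:yes} and $m\le\OPT_k+1$ therefore force $d=0$.
On a no-instance, $d$ is never $0$.
So the output of the supposed algorithm decides the question. \qed

\section{Proof for Theorem~\ref{thm:ideal}}
\label{app:ideal}

The ratios are already sorted, so $\nu^*$ can be found in $\cO(N)$ time.
If $\nu^*=0$, the keyless segments form a prefix, and two regions give $m=0$.
Assume $\nu^*>0$.

The \emph{slope} of a vector $(G,H)$ is $G/H$.
Put $d(G,H)=G\ln(G/H)$, with $d(0,H)=0$.
This function is positively homogeneous and, by the log-sum inequality, subadditive.
Let $O=(0,q-E)$, and let
\[
\eta_\nu(G,H)=G-\nu(H-q+E),
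\]
which vanishes on the line of slope $\nu$ through $O$.

For any boundary set $T$, we have $\nu_T\ge\nu^*$, and the slopes of the regions are nondecreasing.
Let $j$ be the end of the last region of slope at most $\nu_T$.
The equation defining $\nu_T$ reads $\eta_{\nu_T}(P_j)=0$, and substituting the optimal rates gives
\begin{equation}\label{eq:ideal}
M(T)=d(P_j-O)-\sum_{\text{regions up to }j}d(G,H).
\end{equation}
Let $j^*$ be the last segment with $g_i\le\nu^*h_i$, and put $J=\min\{j^*,N-1\}$.
Then $\eta_{\nu^*}(P_p)\ge0$ for all $p$, with equality at $p=j^*$ and strict inequality for $p>j^*$.

\paragraph{Some optimal $T$ has all interior boundaries at most $J$.}
Take an optimal $T$, write $\nu=\nu_T$, and merge the regions after $j$, which all have rate $1$.
If $j\le j^*$, we are done.
Otherwise $\eta_{\nu^*}(P_j)>0$, so $\nu>\nu^*$ and $\eta_\nu(P_{j^*})<0$.
Once an increment $g_p-\nu h_p$ is positive, all later ones are.
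Since $\eta_\nu(P_j)=0$, it follows that $\eta_\nu(P_p)<0$ for $j^*\le p<j$.

Let $i$ be the boundary before $j$.
The region between them has slope at most $\nu$, so $\eta_\nu(P_i)\ge0$ and $i<j^*$.
If $j=N$, we are done.
Otherwise replace $j$ by $j^*$, obtaining a set $T'$ with $\nu_{T'}=\nu^*$.
By~\eqref{eq:ideal},
\[
M(T)-M(T')=d(P_j-O)+d(P_{j^*}-P_i)-d(P_{j^*}-O)-d(P_j-P_i).
\]
The line segment from $P_i$ to $P_{j^*}$ contains a point $Y$ with $\eta_\nu(Y)=0$, and $Y$ lies between $O$ and $P_j$.
Split the first two terms at $Y$ by homogeneity.
Subadditivity then gives $M(T')\le M(T)$.

\paragraph{Reduction to a path.}
Let $\nu_1=n/E$, the slope of $P_N-O$, and define
\[
\tau(Y)=\begin{cases}d(P_N-O)-d(P_N-Y)&\text{if }\eta_{\nu_1}(Y)\ge0,\\ d(Y-O)&\text{otherwise.}\end{cases}
\]
The two formulas agree on the line segment from $O$ to $P_N$.

Let the last region of $T$ start at boundary $i\le J$.
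If $\eta_{\nu_1}(P_i)\ge0$, every region has slope at most $\nu_1$, so $\nu_T=\nu_1$ and $j=N$.
Otherwise, the slope $\nu$ of $P_i-O$ lies in $[\nu^*,\nu_1)$.
The regions up to $i$ then have slope at most $\nu^*$, and the last has slope above $\nu_1$, so $\nu_T=\nu$ and $j=i$.

In both cases, \eqref{eq:ideal} says that $M(T)$ is the weight of the corresponding path from $0$ to $J+1$, where
\[
w(i,p)=-d(P_p-P_i)\quad(p\le J),\qquad w(i,J+1)=\tau(P_i).
\]
These weights are finite and take constant time to evaluate.
Adding a boundary never increases $M$, so we need a lightest path with $\min\{k,J+1\}$ edges.

\paragraph{The Monge inequality.}
Fix $p<p'\le J+1$.
Inequality~\eqref{eq:monge} says that $w(i,p')-w(i,p)$ is nonincreasing in $i<p$.
For $i+1<p$, replace $P_i$ by a point $Y$ that moves from $P_i$ to $P_{i+1}$ with velocity $(g,h)=(g_{i+1},h_{i+1})$.
Put $\chi(s)=g(1+\ln s)-hs$, read as $-hs$ if $g=0$.

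The weight to $p$ changes at rate $\chi(s)$, where $s$ is the slope of $P_p-Y$.
The weight to $p'$ changes at rate $\chi(s')$, where $s'$ is the slope of $P_{p'}-Y$, $P_N-Y$, or $Y-O$, according to the formula in force.
In every case $g/h\le s\le s'$.
For the first two formulas, this holds because the distribution is ideal.
For the third, $p\le j^*$ and $\eta_{\nu^*}(Y)\ge0$ give $s\le\nu^*\le s'$.
Since $\chi$ is nonincreasing on $[g/h,\infty)$, we have $\chi(s')\le\chi(s)$, which proves~\eqref{eq:monge}.

The algorithm of Chi and Lian (Section~\ref{sec:quoted}) now finds an optimal $T$ in $\cO(N\log k)$ time.
The rates follow from the value of $\nu_T$ determined above. \qed

\end{document}
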